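# Adaptive Inverse Reinforcement Learning of the Reward and Dynamics of a Markov Decision Process in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive inverse reinforcement learning (IRL) observes a stochastic gradient algorithm and estimates the function it maximizes. For a policy gradient learner this function is the return, viewed as a function of the policy. Passive Langevin methods estimate it nonparametrically, need data that cover the policy space, and do not yield the reward.

This paper shows that the return determines much more and can be learned at polynomial cost. For ergodic Markov decision processes with at least three actions we prove a dichotomy. Under a controllability condition, and for almost every reward, the return determines the reward up to shaping and the stationary distribution of every policy. Without that condition it determines neither.

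We then give a polynomial time algorithm that recovers both objects from the parameter iterates of one stochastic policy gradient run, started anywhere. It sees no state, action or reward, and knows neither the dynamics nor the law of the gradient noise. After $n$ steps of size $\varepsilon$ its error is of order $(n\varepsilon^5)^{-1/2}$, uniformly over policies, and a lower bound matches this rate. Finally, we prove polynomial sample complexity when many randomly initialized agents reveal one gradient each.

## I. Introduction

Inverse reinforcement learning seeks the reward that explains an agent's behavior. Krishnamurthy and Yin [1] proposed to infer an objective from the iterates of the stochastic gradient algorithms that optimize it. When these are policy gradient algorithms for a Markov decision process (MDP), their passive Langevin algorithm reconstructs the return as a function of the policy, with no knowledge of the MDP.

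Two gaps separate this from the goal of IRL as posed in [2]. First, the return mixes the reward with the unknown dynamics. Second, the reconstruction is nonparametric in a space whose dimension is roughly the number of state-action pairs. We therefore ask: *Can an observer who sees only the parameter iterates separate the reward from the dynamics, and recover both with polynomial data and computation?*

### A. RL and IRL Algorithms

Consider an MDP with $X\ge2$ states, $U$ actions, transition matrices $P(u)$ and reward $\rho(x,u)$. A stationary policy $\phi(u|x)$ induces a transition matrix $P_\phi$. We call the MDP *ergodic* if every $P_\phi$ is irreducible. With $d_\phi$ the stationary distribution, the return is
$$J(\phi)=\sum_{x,u}d_\phi(x)\,\phi(u|x)\,\rho(x,u).\tag{1}$$
Discounting is a special case: replace $P(u)$ by $\gamma P(u)+(1-\gamma)\mathbf 1\pi_0'$, where $\pi_0$ is the initial distribution and a prime denotes transpose.

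We first describe the agent. As in [1, Sec. III-C], the square roots of the action probabilities are placed on a sphere. Thus $\phi(u|x)=\theta(x,u)^2$, where each $\theta(x,\cdot)$ is a unit vector. Put $R(\theta)=J(\phi)$. From an arbitrary $\theta_0$, the agent runs
$$\theta_{k+1}(x,\cdot)=\frac{\theta_k(x,\cdot)+\varepsilon g_k(x,\cdot)}{|\theta_k(x,\cdot)+\varepsilon g_k(x,\cdot)|},\qquad k=0,1,\dots,\tag{2}$$
where the tangent vector $g_k$ is an unbiased estimate of the spherical gradient $\nabla R(\theta_k)$.

The observer knows $\varepsilon$ and sees $\theta_0,\dots,\theta_n$. It recovers each gradient estimate, state by state, from
$$\varepsilon g_k=\theta_{k+1}/\langle\theta_{k+1},\theta_k\rangle-\theta_k.$$
It does not know how these estimates were formed.

Two ambiguities are unavoidable. The gradient is unchanged when $\rho$ is replaced by a *shaping* $\rho(x,u)+P(u)V(x)-V(x)+c$; see [3]. It is also unchanged when $P(u)$ is replaced by $(I+P(u))/2$. So we aim for the reward up to shaping, and for the *occupancy map* $\phi\mapsto d_\phi$. By (1), the occupancy map is exactly the part of the dynamics needed to evaluate every stationary policy under every reward.

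Call $P$ *controllable* if the constants are the only functions $V$ for which $P(u)V$ does not depend on $u$. The formal versions of the following statement are Theorems 1–3.

**Informal Statement of Result.** *Let $U\ge3$ and let $P$ be ergodic. For almost every reward, $J$ determines the reward up to shaping and the occupancy map if and only if $P$ is controllable. In that case a polynomial time algorithm recovers both, and $J$ up to a constant, from one run of (2) with small step size and nondegenerate noise. Its error is*
$$\frac{\mathrm{poly}(L)}{\sqrt{n\varepsilon^5}}\qquad\text{uniformly over all policies,}$$
*where $L$ bounds the size and conditioning of the problem. For the occupancy map and for $J$, no estimator has a better rate in $n$ or $\varepsilon$.*

### B. Context and Discussion

(i) *Passive Langevin IRL.* The algorithm of [1] applies to general smooth objectives. In dimension $N$, its kernel of width $\Delta$ retains a fraction of order $\Delta^N$ of the gradients, and here $N=X(U-1)$. Finite-sample bounds appear in [4], and [5] replaces the kernel by Malliavin weights. All three works use restarts to explore the parameter space, and all estimate the objective itself. Our results apply only to MDPs, but they need no restarts, are polynomial in $N$, and identify the model behind the objective.

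(ii) *Learning from a learner.* Rewards are inferred from improving policies in [6], from gradient steps in [7], and from no-regret or Boltzmann learners in [8]. In these works the observer has state-action trajectories or access to the dynamics. In [7], for instance, the gradient is linear in the reward once the Jacobian of the feature expectations is given or estimated from trajectories. Our observer has neither source of information.

(iii) *Identifiability and world models.* Reward identifiability from optimal behavior is studied in [9], [10]. Dynamics have been extracted from policies for many goals [11], from $Q$-values for many goals [12], and, up to an ambiguity, from optimal actions for whole classes of rewards [13]. Here there is one task, and its reward is unknown.

(iv) *Local derivatives.* The closest algebraic result we know is [14, Theorem C.7]. It shows that in finite-horizon MDPs, second-order information at almost every reference policy determines the whole return, and it notes that this is not uniformly stable. In a recurrent MDP two states can influence each other, and the Hessian reveals only the sum of the two influences. We separate them with third derivatives and prove polynomial stability. We then split the return into reward and dynamics.

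Since $J$ is a ratio of determinants, the problem is also related to principal minor assignment [15], [16], where the data are exact. The transposition ambiguity known from that problem, and from [17] for Markov chains, reappears in Example 2.

(v) *Information after convergence.* An exactly optimal policy confines the reward only to a cone [2]. A constant step size learner never settles: it fluctuates at distance about $\sqrt\varepsilon$ from the optimum. Our algorithm works from these fluctuations. For a typical MDP they reveal the reward after about $\varepsilon^{-3}$ steps, and the dynamics after about $\varepsilon^{-5}$ steps.

(vi) *Borrowed tools.* We use standard perturbation identities [18], [19]. Lemma 1 is an isolation argument of the kind used in smoothed analysis [20]. Lemma 2 is in the spirit of Gallai's modular decomposition [21]. That gradient noise drives a learner away from saddle points is well known [22]; we prove the form needed here directly.

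### C. Organization

1. Sec. II gives a formula for the return, an informal proof, and the IRL algorithm.
2. Sec. III gives two examples.
3. Sec. IV proves the dichotomy and its stable version.
4. Sec. V proves the error bound for one run and the matching lower bound.
5. Sec. VI treats many randomly initialized agents.

## II. Informal Proof and IRL Algorithm

### A. Representation of the Return

Put $Z_\phi=(I-P_\phi+\mathbf 1d_\phi')^{-1}$ and $V_\phi=Z_\phi\rho_\phi$, where $\rho_\phi(x)=\sum_u\phi(u|x)\rho(x,u)$. The advantage function
$$A_\phi(x,u)=\rho(x,u)+P(u)V_\phi(x)-V_\phi(x)-J(\phi)$$
is a shaping of $\rho$, and it is unchanged when $\rho$ is shaped. We write $A_*$ and $J_*$ for the advantage function and return of an optimal policy. For any two policies [18], [19],
$$J(\phi)-J(\bar\phi)=\sum_{x,u}d_\phi(x)\phi(u|x)A_{\bar\phi}(x,u),\qquad d_\phi'-d_{\bar\phi}'=d_\phi'(P_\phi-P_{\bar\phi})Z_{\bar\phi}.\tag{3}$$
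Hence $d_\phi(x)A_\phi(x,u)$ is the derivative of $J$ as $\phi(\cdot|x)$ moves toward action $u$, and
$$\nabla R(\theta)(x,u)=2\,\theta(x,u)\,d_\phi(x)\,A_\phi(x,u).\tag{4}$$

Fix a *base policy* $\bar\phi$ and a reference action $u_0(x)$ at each state. Write $d=d_{\bar\phi}$ and $Z=Z_{\bar\phi}$. Let $\mathcal I$ be the set of pairs $i=(x,u)$ with $u\ne u_0(x)$, and let $x_i$ be the state of $i$. We use $\delta_i=\phi(u|x)-\bar\phi(u|x)$ as coordinates, and write $\partial_i=\partial/\partial\delta_i$. Define
$$a_i=A_{\bar\phi}(x,u)-A_{\bar\phi}(x,u_0(x)),\qquad K_{i\cdot}=\big(P_{x\cdot}(u)-P_{x\cdot}(u_0(x))\big)Z.$$
Suppose that no $a_i$ vanishes, and put
$$b_i=d(x_i)\,a_i,\qquad m_i(s)=\frac{K_{is}}{a_i\,d(s)}.$$
Let $m$ be the matrix with rows $m_i$. Since $Z\mathbf 1=\mathbf 1$, we have $K\mathbf 1=0$, that is,
$$md=0.\tag{5}$$

Set $\zeta_s=\sum_{i:x_i=s}b_i\delta_i$ and $W_{st}=\sum_{i:x_i=s}b_i\delta_i\,m_i(t)$. Then $W=\operatorname{diag}(d)(P_\phi-P_{\bar\phi})Z\operatorname{diag}(d)^{-1}$, and (3) becomes
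$$J(\phi)-J(\bar\phi)=\mathbf 1'(I-W)^{-1}\zeta,\qquad d_\phi'=\mathbf 1'(I-W)^{-1}\operatorname{diag}(d).\tag{6}$$
Invertibility of $I-W$ is verified in Sec. IV.

Now expand (6) as a geometric series. At $\delta=0$ we get $\partial_iJ=b_i$. At the same point define
$$F_{jl}=\frac{\partial_j\partial_lJ}{b_jb_l},\qquad F_{ijl}=\frac{\partial_i\partial_j\partial_lJ}{b_ib_jb_l}.$$
Writing $s=x_j$ and $t=x_l$, we have
$$F_{jl}=m_j(t)+m_l(s).\tag{7}$$
Likewise, $F_{ijl}$ is the sum of $m_i(x_j)m_j(x_l)$ over the six permutations of $(i,j,l)$.

Let $i\ne\bar\imath$ belong to the same state $x$; this needs $U\ge3$. Put $v=m_i-m_{\bar\imath}$, and let $\mathcal V$ be the set of all such pairs $(x,v)$. Subtraction gives
$$v(s)=F_{ij}-F_{\bar\imath j},\tag{8}$$
$$F_{ijl}-F_{\bar\imath jl}=v(s)\big[m_j(t)+m_l(x)\big]+v(t)\big[m_l(s)+m_j(x)\big].\tag{9}$$

### B. Informal Proof of Main Result

*Step I.* The gradient gives only the products $d(x_i)a_i$. By (8), the Hessian gives the vectors $v$. Once these are known, (7) and (9) are *linear* equations in $m$. We will show that controllability makes their solution unique for almost every reward. Then (5) gives $d$, which separates the reward from the occupancy. This suggests the following procedure.

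**Inversion.** The input is a set of estimates of the derivatives of $J$ of orders one to three at $\bar\phi$.

1. Read off $\hat b$ and $\hat F$, and compute the vectors $\hat v$ from (8).
2. Solve (7) and (9) for $\hat m$ by linear least squares.
3. Solve $\hat m\hat d=0$, $\mathbf 1'\hat d=1$ by linear least squares, and put $\hat a_i=\hat b_i/\hat d(x_i)$.

*Step II.* The learner spends most of its time near the optimal policy, with $\delta$ of order $\varepsilon$. There the third derivatives of $J$ contribute a term of order $\varepsilon^{5/2}$ to (4). Regression on $n$ noisy gradients should therefore estimate them with error $(n\varepsilon^5)^{-1/2}$. Higher-order terms cause a bias of order $\varepsilon$, but (6) predicts these terms, so they can be subtracted.

### C. IRL Algorithm

Let $\bar\phi$ be the deterministic policy $u_0$. Write $y=(\theta(i))_{i\in\mathcal I}$, so that $\delta_i=y_i^2$. By (4), $\nabla R(\theta)(i)=2y_iH_i(\delta)$, where
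$$H_i=\partial_iJ-\sum_j\delta_j\partial_jJ,\qquad\text{equivalently}\qquad \partial_iJ=H_i+\frac{\sum_j\delta_jH_j}{1-\sum_j\delta_j}.\tag{10}$$
The sums run over $j$ with $x_j=x_i$. Thus the quadratic Taylor polynomials $T_i$ of the $H_i$ at $0$ determine the derivatives of $J$ of orders one to three.

For any candidate $\omega=(b,m)$, formulas (6) and (10) define functions $H_i^\omega$. Let $\Gamma_i^\omega$ be $H_i^\omega$ minus its quadratic Taylor polynomial. We use the kernel $\kappa(z)=(1+|z|^2)^{-4}$.

**Algorithm 1.**

1. Let $u_0(x)$ be the action with the largest time average of $\theta_k(x,u)^2$. Form $y_k$, $\delta_k$ and $z_k=y_k/\sqrt\varepsilon$. Set $\hat\Gamma=0$.
2. For each $i\in\mathcal I$, minimize over polynomials of degree at most two:
$$\boxed{\ \hat T_i=\arg\min_T\sum_{k<n}\kappa(z_k)^2\Big[g_k(i)-2y_k(i)\big(T(\delta_k)+\hat\Gamma_i(\delta_k)\big)\Big]^2\ }\tag{11}$$
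3. Convert $\hat T$ into derivatives of $J$ by (10), and apply the inversion. Set $\hat\Gamma=\Gamma^{\hat\omega}$, where $\hat\omega=(\hat b,\hat m)$.
4. Make $\lceil\log_2n\rceil$ passes through steps 2 and 3. Output $\hat\rho$, equal to $\hat a$ on $\mathcal I$ and to zero elsewhere. Output the right-hand sides of (6), evaluated at the estimates, as $\hat J(\phi)$ and $\hat d_\phi$.

## III. Examples

### A. Example 1. Navigation

Let the states be the vertices of a connected graph, such as a maze. One action stays in place, and every neighbor is reached by some action. Use discount $\gamma\in(0,1)$ and a uniform initial distribution. Every expected hitting time is then at most $X/(1-\gamma)$.

Comparing a move from $x$ to $s$ with staying at $x$ gives the difference $\gamma(V(s)-V(x))$. So $P$ is controllable, and (A2) below holds with $L=X/\gamma$. The observer need not know the graph or the discount factor.

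### B. Example 2. Two Actions Are Not Enough

Let $X=U=2$. Action 1 has reward $0$ and leaves state $x$ with probability $p_x$. Action 2 has reward $-c_x$ and leaves state $x$ with probability $p_x+1/4$. This MDP is controllable. With $\delta_x=\phi(2|x)$,
$$J=-\frac{4p_2c_1\delta_1+4p_1c_2\delta_2+(c_1+c_2)\delta_1\delta_2}{4(p_1+p_2)+\delta_1+\delta_2}.$$
The choices $(p_1,p_2,c_1,c_2)=(\tfrac14,\tfrac12,1,2)$ and $(\tfrac12,\tfrac14,2,1)$ give the same $J$. They have different advantage functions and different occupancy maps.

The map from these parameters to $(p_2c_1,p_1c_2,c_1+c_2,p_1+p_2)$ has Jacobian $\pm(p_1c_1-p_2c_2)$, which is nonzero at both points. So the ambiguity persists for an open set of rewards. Duplicating action 2 shows that exceptional rewards can also occur when $U=3$.

## IV. Identifiability Analysis

*Notation.*

- $L\ge\max(X,U)$ is a single conditioning parameter. The letter $C$ denotes absolute constants.
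- $f=O(g)$ means $|f|\le L^Cg$, and $f\gtrsim g$ means $f\ge L^{-C}g$. *Small* means at most $L^{-C}$ for a sufficiently large $C$. With these conventions the choice among the usual vector norms is immaterial.
- $e_s$ is a coordinate vector, and $\operatorname{osc}V=\max V-\min V$.

### A. Assumptions

Call a base policy, with its reference actions, *regular* if $|a_i|\ge1/L$ for all $i$ and
$$|m_ic|\le L\,|(m_i-m_j)c|\tag{12}$$
for all distinct $i,j$ with $x_i=x_j$ and all vectors $c$ of the form $e_s$ or $e_s-e_t$.

**(A1)** $|\rho(x,u)|\le L$. Under every stationary policy, all expected hitting and return times are at most $L$.

**(A2)** For every $V$, $\ \operatorname{osc}V\le L\max_{x,u,\bar u}|P(u)V(x)-P(\bar u)V(x)|$.

**(A3)** The optimal policy is unique. It is regular when the optimal actions are the reference actions.

*Remarks.* Every ergodic controllable MDP satisfies (A1) and (A2) for some finite $L$. Assumption (A3) excludes near-coincidences between the reward and the dynamics. Lemma 1 shows that it holds with polynomial $L$ for most rewards, for any $P$ satisfying (A1).

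Under (A1), $d_\phi(x)\ge1/L$. For $x\ne s$, the difference $Z_\phi(s,s)-Z_\phi(x,s)$ equals $d_\phi(s)$ times the expected hitting time of $s$ from $x$; see [23]. Together with $d_\phi'Z_\phi=d_\phi'$, this gives $Z_\phi=O(1)$. Direct multiplication shows that
$$\big(I-(P_\phi-P_{\bar\phi})Z\big)^{-1}=Z^{-1}\big(I-\mathbf 1(d-d_\phi)'\big)Z_\phi=O(1).$$
So $(I-W)^{-1}=O(1)$ for every policy. This has two consequences.

- The derivatives of $J$, $d_\phi$ and $A_\phi$ of any fixed order are $O(1)$.
- At a regular base policy, the expressions (6) have $O(1)$ derivatives of any fixed order jointly in $(b,m,d,\delta)$. This holds for all policies and all parameters within a small distance of the true ones.

### B. Main Result and Proof

**Theorem 1.** *Let $U\ge3$ and let $P$ be ergodic.*

1. *Suppose $P$ is controllable. Then the following holds for Lebesgue almost every $\rho$. If an ergodic MDP $(\tilde P,\tilde\rho)$ has $\tilde J-J$ constant on a nonempty open set of policies, then $\tilde d_\phi=d_\phi$ for all $\phi$, and $\tilde\rho$ is a shaping of $\rho$.*
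2. *Suppose $P$ is not controllable. Then for every $\rho$ there is an ergodic MDP with the same $J$ and a different occupancy map. If the optimal policy is unique, its reward can be chosen so that it is not a shaping of any multiple of $\rho$.*
3. *Suppose (A1) and (A2) hold and the base policy is regular. If the input to the inversion has a small error $\eta$, then both of its linear systems have full column rank, and $\hat b,\hat m,\hat d,\hat a$ have error $O(\eta)$.*

**Proof.** There are five steps.

**Step 1. Most rewards are regular.**

**Lemma 1.** *Let $P$ satisfy the hitting time bound in (A1) with a constant $L_0\ge\max(X,U)$. Let the entries of $\rho$ be independent, with values in $[-L_0,L_0]$ and densities at most $L_0$. Then (A3) holds with probability at least $1-L_0^C/L$. Any fixed base policy is regular with at least the same probability.*

*Proof.* For a given base policy, $\alpha=a_im_ic$ and $\beta=a_jm_jc$ do not depend on $\rho$. If (12) fails, then $\alpha\ne0$ and $|a_j-(\beta/\alpha)a_i|<|a_j|/L$. So every failure of regularity implies one of at most $L_0^C$ events of the form
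$$|a_j-\lambda a_i|\le L_0^C/L,\qquad x_i=x_j,\quad i\ne j.\tag{13}$$
Here $\lambda$ is determined by $P$ and the base policy, and $\lambda=0$ covers the failure $|a_j|<1/L$. It suffices to bound the probability of (13) by $L_0^C/L$, with a larger $C$.

For a fixed base policy, $a_j-\lambda a_i$ is a linear form in $\rho$. Consider the reward that is the indicator of $j$ minus $\bar\phi(j)$ times the indicator of the state $x_j$. It equals its own advantage function, so the form takes the value 1 on it. The form therefore has a coefficient of size at least $1/U$. Conditioning on the other entries gives the bound.

Now consider the optimal policy. Distinct deterministic policies have distinct state-action frequencies, so almost surely their returns are distinct. The best one is then the unique optimal policy, by (3). Condition on all entries except $\rho(j)$. On the event that the optimal policy avoids $j$, it is the best deterministic policy that avoids $j$. That policy is fixed by the conditioning, and so are its $\lambda$, $a_i$ and $a_j-\rho(j)$. The density bound for $\rho(j)$ finishes the proof. ∎

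**Step 2. A combinatorial lemma.** Equation (7) determines $m_j(t)$ up to the addition of $B_{x_jt}$, where $B$ is antisymmetric. Such an addition changes the right side of (9) by
$$Q_{x,v}(s,t)=v(s)(B_{st}-B_{xt})+v(t)(B_{ts}-B_{xs}).$$

**Lemma 2.** *Let $\mathcal V$ be any finite set of pairs $(x,v)$, with $x$ a state and $v\in\mathbb R^X$. Suppose $Q\equiv0$ for some antisymmetric $B\ne0$. Then there are disjoint nonempty sets of states $S_1,S_2$ such that every $(x,v)\in\mathcal V$ satisfies:*

- *if $x\in S_h$, then $v$ vanishes outside $S_h$ $(h=1,2)$;*
- *if $x\notin S_1\cup S_2$, then $v$ is constant on $S_1\cup S_2$.*

*Proof.* The equations $Q=0$ give three rules, valid for all states $s,t$. The first comes from taking $t=s$.

- (R0) If $v(s)\ne0$, then $B_{xs}=0$.
- (R1) If $v(s)\ne0$ and $B_{xt}\ne0$, then $B_{st}=B_{xt}$.
- (R2) If $B_{xs}=B_{xt}=0$ and $B_{st}\ne0$, then $v(s)=v(t)$.

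Say that $(x,v)$ *covers* a pair of states if $v$ is nonzero at both. Among pairs with $B_{st}\ne0$, fix one that is covered by the most elements of $\mathcal V$. Define the *type* of a state $r$ as $(B_{rs},B_{rt})$. Let $S$ be the set of states whose type has unequal coordinates. Both $s$ and $t$ lie in $S$, and their types differ.

*Claim 1. If $x\notin S$, then $v$ is constant on $S$.* Here $B_{xs}=B_{xt}$. So $v(s)=v(t)$, by (R0) if the common value is nonzero and by (R2) otherwise. Therefore
$$0=Q_{x,v}(r,t)-Q_{x,v}(r,s)=(v(r)-v(t))(B_{rt}-B_{rs}),$$
which gives $v(r)=v(t)$ for $r\in S$.

*Claim 2. If $x\in S$ and $v(r)\ne0$, then $r$ has the type of $x$.* By (R1), $r$ inherits every nonzero coordinate of the type of $x$. Up to exchanging $s$ and $t$, the claim can fail only if
$$B_{xs}=0,\qquad B_{xt}\ne0,\qquad B_{rs}\ne0.$$
In that case (R0) gives $B_{xr}=0$ and $v(t)=0$, and (R2) gives $v(s)=v(r)\ne0$. Thus $(x,v)$ covers $(r,s)$ but not $(s,t)$.

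Now let $(\bar x,\bar v)$ cover $(s,t)$. By (R0), $B_{\bar xs}=B_{\bar xt}=0$, so Claim 1 gives $\bar v(x)=\bar v(s)\ne0$. Since $B_{xr}=0$, (R1) forces $B_{\bar xr}=0$. Then (R2) gives $\bar v(r)=\bar v(s)\ne0$, so $(\bar x,\bar v)$ also covers $(r,s)$. The pair $(r,s)$ is therefore covered more often than $(s,t)$, a contradiction.

Let $S_1$ and $S_2$ be the sets of states with the types of $s$ and of $t$. The two claims give the stated properties. ∎

**Step 3. Make Lemma 2 quantitative.** Assume the hypotheses of Statement 3. We show that every antisymmetric $B$ satisfies
$$\max|B_{st}|=O(\max|Q|).\tag{14}$$

First we restate (A2) in terms of $K$. Any vector $w$ satisfies $w=(I-P_{\bar\phi}+\mathbf 1d')Zw$, and hence
$$\operatorname{osc}w\le2\operatorname{osc}(Zw)\le4L\,|Kw|_\infty.\tag{15}$$

Normalize $\max|B_{st}|=1$. Suppose that $\max|Q|\le\tau^4/12$ for a small $\tau$. We will round $B$ and the vectors $v$ to an exact solution of $Q=0$, and then contradict (15).

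Fix $(x,v)$, $s$ and $t$. Put $\beta_1=B_{st}-B_{xt}$ and $\beta_2=B_{ts}-B_{xs}$, so that $|\beta_h|\le2$. Dropping the subscripts on $Q$, we have
$$\begin{aligned}
v(s)B_{xs}&=-Q(s,s)/2,\\
v(s)\beta_1B_{xt}&=B_{xt}Q(s,t)-\beta_2\,v(t)B_{xt},\\
(v(s)-v(t))B_{st}\beta_1\beta_2&=\beta_1\beta_2Q(s,t)+\beta_2\,v(s)\beta_1B_{xt}+\beta_1\,v(t)\beta_2B_{xs}.
\end{aligned}$$
The first two identities also hold with $s$ and $t$ exchanged. So each of the five products
$$v(s)B_{xs},\quad v(t)B_{xt},\quad v(s)\beta_1B_{xt},\quad v(t)\beta_2B_{xs},\quad(v(s)-v(t))B_{st}\beta_1\beta_2\tag{16}$$
is at most $\tau^4$ in absolute value. Each therefore has a factor of size at most $\tau$.

List all entries of $B$ and of the vectors $v$, together with their negatives, in increasing order. Cut the list at every gap larger than $\tau$, and replace each number by the midpoint of its cluster. This rounding is odd, moves each number by $O(\tau)$, and identifies any two listed numbers within $\tau$ of each other. Every factor in (16) is an entry or a difference of two entries. Hence all the products (16) vanish exactly after rounding. The rounded $B$ is antisymmetric and nonzero.

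The vanishing of (16) implies $Q(s,t)=0$ for the rounded values:

- If $v(s)=v(t)=0$, this is immediate.
- If both are nonzero, then $B_{xs}=B_{xt}=0$. The last product gives $(v(s)-v(t))B_{st}^3=0$, so $Q(s,t)=(v(s)-v(t))B_{st}=0$.
- If only $v(s)$ is nonzero, then $B_{xs}=0$, $\beta_1B_{xt}=0$ and $\beta_1B_{st}^2=0$. So $\beta_1^2=\beta_1(B_{st}-B_{xt})=0$, and $Q(s,t)=0$. The remaining case is symmetric.

Lemma 2 now gives sets $S_1,S_2$. The original vectors $v$ satisfy its conclusions up to $O(\tau)$. Since $U\ge3$, every $i\in\mathcal I$ has a partner at the same state. So by (12), each row $m_i$ also satisfies these conclusions up to $O(\tau)$, with $x=x_i$.

Put $w=1_{S_1}/d(S_1)-1_{S_2}/d(S_2)$. Then $(Kw)_i/a_i$ is the $d$-weighted mean of $m_i$ over $S_1$ minus its $d$-weighted mean over $S_2$. If $x_i\notin S_1\cup S_2$, the two means differ by $O(\tau)$. If $x_i\in S_h$, both means are $O(\tau)$, because $m_i=O(\tau)$ outside $S_h$ and $m_id=0$. Thus $Kw=O(\tau)$, while $\operatorname{osc}w\ge2$. For $\tau=L^{-C}$ with $C$ large this contradicts (15), which proves (14).

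**Step 4. Prove Statements 3 and 1.** Let $M$ be an $\mathcal I\times X$ array that satisfies the homogeneous versions of (7) and (9) within $\epsilon$. Choose an index $j(s)$ at each state $s$, and put
$$B_{st}=\tfrac12\big(M_{j(s)}(t)-M_{j(t)}(s)\big).$$
By (7), $|M_j(t)-B_{x_jt}|\le3\epsilon$ for all $j,t$. By (9), $Q=O(\epsilon)$. So (14) gives $M=O(\epsilon)$, and the first linear system has smallest singular value $\gtrsim1$.

For the second system, let $f\in\mathbb R^X$ and put $w(s)=f(s)/d(s)$. Then $(Kw)_i=a_i\,m_if$ and $d'w=\mathbf 1'f$. By (15), $|f|=O(|mf|+|\mathbf 1'f|)$. So this system also has smallest singular value $\gtrsim1$.

The true parameters solve both systems exactly. Since $|b_i|\gtrsim1$, an input error $\eta$ changes the matrix and right side of the first system by $O(\eta)$. For small $\eta$ the rank is preserved and $\hat m-m=O(\eta)$. The same argument then gives $\hat d-d=O(\eta)$, and so $\hat a-a=O(\eta)$. This proves Statement 3.

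For Statement 1, apply Lemma 1 to rewards uniform on a large cube and let $L\to\infty$. Almost every $\rho$ then satisfies (A3) for some finite $L$. Take its optimal policy as the base policy in both MDPs. The function $\tilde J-J$ is rational, so it is constant everywhere. Thus $\tilde b=b$, which has no zero entry, and $\tilde m$ is defined.

Both $m$ and $\tilde m$ solve (7) and (9) with the same data, so $\tilde m=m$. Then (5) gives $\tilde d=d$, and (6) gives $\tilde d_\phi=d_\phi$. Consequently $\tilde\rho-\rho$ has constant return under $P$. By (3) its advantage function vanishes, so $\tilde\rho$ is a shaping of $\rho$.

**Step 5. Prove Statement 2.** Let $V$ be nonconstant with $P(u)V$ independent of $u$, and put $f=P(u)V-V$. Then $d_\phi'f=0$ for all $\phi$. Irreducibility gives $f\ne0$, so $f$ is nonconstant. Scale $V$ so that $|f|_\infty\le1$, and put $\lambda=2+f$. Define
$$\tilde P(u)=I+\operatorname{diag}(\lambda)^{-1}(P(u)-I),\qquad\tilde\rho(x,u)=J_*+2A_*(x,u)/\lambda(x).$$
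This MDP is ergodic, and $\tilde d_\phi(x)=\lambda(x)d_\phi(x)/2$. So its occupancy map differs from the true one, while $\tilde J=J$ by (3).

Under $P$, the advantage function of $\tilde\rho$ at the optimal policy is $2A_*/\lambda$. If the optimal policy is unique, then $A_*(x,\cdot)\ne0$ at every state, and $2A_*/\lambda$ is not a multiple of $A_*$. This completes the proof of Theorem 1. ∎

## V. Convergence Analysis of IRL Algorithm

In this section the base policy is the optimal one. We write $\mathbb E_k$ for expectation given the past up to and including $\theta_k$, and $\Delta f$ for the increment of $f$ from time $k$ to time $k+1$.

### A. Assumptions

**(A4)** $\mathbb E_kg_k=\nabla R(\theta_k)$ and $|g_k|\le L$. For every tangent vector $w$ at $\theta_k$, $\ \mathbb E_k\langle g_k,w\rangle^2\ge|w|^2/L$.

**(A5)** For every $f\in\mathbb R^X$, $\ |f|\le L\big(|\mathbf 1'f|+\max_{(x,v)\in\mathcal V}|vf|\big)$.

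*Remarks.* Subject to (A4), the law of the noise may depend on the past in any way. Any bounded unbiased estimator satisfies (A4) once a bounded isotropic perturbation is added, as in [22]. Some lower bound on the noise is necessary, since a noiseless learner started at the optimum never moves.

Assumption (A5) is used only for the faster reward rate. Suppose all transition probabilities are positive. By changing the suboptimal rows of $P$ and compensating in $\rho$, we can move the rows $m_i$ independently within open subsets of $d^\perp$. So, outside a proper algebraic set, the vectors $v$ span $d^\perp$ and the right sides of (12) are nonzero for $c\ne0$. Hence almost every $(P,\rho)$ with $U\ge3$ has a neighborhood on which (A1)–(A3) and (A5) hold with a common $L$.

### B. Main Result and Proof

**Theorem 2.** *Let $U\ge3$ and assume (A1)–(A4). Let $p\in(0,1)$ and $\ell=\log(L/p)$. There is an absolute constant $C$ such that, for every $\varepsilon\le L^{-C}$ and every $\theta_0$, the following hold with probability at least $1-p$.*

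1. *If $n\ge L^C\ell\varepsilon^{-5}$, then Algorithm 1 uses at most $L^Cn\log n$ arithmetic operations, and*
$$|\hat\rho-A_*|+\sup_\phi|\hat d_\phi-d_\phi|+\sup_\phi\big|\hat J(\phi)-(J(\phi)-J_*)\big|\le L^C\sqrt{\frac{\ell}{n\varepsilon^5}}.$$
2. *If (A5) also holds and $n\ge L^C\ell\varepsilon^{-3}$, then the variant in Step 4 below satisfies*
$$|\hat\rho-A_*|\le L^C\sqrt{\frac{\ell}{n\varepsilon^3}}.$$

**Proof.** There are four steps. Azuma's inequality is applied to at most $L^C$ martingales, and we work on the event that all the resulting bounds hold. Steps 1 and 2 need only $n\ge\ell\varepsilon^{-2}$.

**Step 1. The learner spends most of its time near the optimum.** By (3),
$$D(\theta):=J_*-R(\theta)=\sum_{i\in\mathcal I}d_\phi(x_i)|a_i|y_i^2=\sum_xd(x)A_\phi(x,u_0(x)).$$
So $|y|^2/L^2\le D=O(|y|^2)$. Also $A_\phi-A_*=O(|y|^2)$. Fix $r_0=L^{-C}$ such that $A_\phi(i)\le-1/(2L)$ for all $i\in\mathcal I$ whenever $|y|\le r_0$. Put $\alpha=r_0^2/(2L^2)$. There are two regions:

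- If $|y|\le r_0$, then $|\nabla R|^2\gtrsim|y|^2$ by (4).
- If $|y|>r_0$, then $A_\phi(x,u)\ge2\alpha$ for some $(x,u)$.

The second region contains saddle points. To handle them, put $h(t)=(t-\alpha)_+^3$ and $\psi(t)=\sqrt{t^2+\varepsilon}$, and define
$$G(\theta)=\sum_{x,u}h(A_\phi(x,u))\,\psi(\theta(x,u)).$$
Since $g_k$ is tangent, (2) gives $\Delta\theta=\varepsilon g_k+O(\varepsilon^2)$. Consider one term of $G$, and write $t=\theta_k(x,u)$ and $A=A_\phi(x,u)$. We have $|\psi'|\le1$, $\psi''=\varepsilon/\psi^3$ and $|\psi'''|\le3/\varepsilon$. Taylor's formula and (4) give
$$\mathbb E_k\Delta\psi=\frac{2\varepsilon\,d_\phi(x)A\,t^2}{\psi(t)}+\frac{\varepsilon^3}{2\psi(t)^3}\,\mathbb E_k\,g_k(x,u)^2+O(\varepsilon^2).$$

Suppose $A\ge\alpha$, so that both explicit terms are nonnegative. If $t^2\ge\varepsilon$, the first is $\gtrsim\varepsilon^{3/2}$. If $t^2<\varepsilon$, the second is $\gtrsim\varepsilon^{3/2}$, because (A4) gives $\mathbb E_k\,g_k(x,u)^2\ge(1-t^2)/L$.

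Next, $h'(A)$ vanishes unless $A>\alpha$, and in that case (4) gives $\psi(t)=O(\sqrt\varepsilon+|\nabla R|)$. Therefore
$$\psi\,\mathbb E_k\Delta h=O(\varepsilon|\nabla R|^2+\varepsilon^2).$$
Finally, $\Delta h\,\Delta\psi=O(\varepsilon^2)$. Summing over $(x,u)$, and writing $c$ for constants $\gtrsim1$, we obtain
$$\mathbb E_k\Delta G\ge c\,\varepsilon^{3/2}1\{|y|>r_0\}-O(\varepsilon|\nabla R|^2+\varepsilon^2).$$

On the other hand, $\mathbb E_k\Delta D=-\varepsilon|\nabla R|^2+O(\varepsilon^2)$. Since $A_*\le0$, we also have $h(A_\phi(x,u))=O(|y|^2)$ and $G=O(|y|^2)$. Put $\Phi=D-\lambda G$, where $\lambda=L^{-C}$ and $C$ is large. Then $D/2\le\Phi\le D$, and
$$\mathbb E_k\Delta\Phi\le-c\,\varepsilon\min(\Phi,\sqrt\varepsilon)+O(\varepsilon^2),\qquad\Delta\Phi=O(\varepsilon\sqrt\Phi+\varepsilon^2).\tag{17}$$
For the second bound, note that $D$ and $h(A_\phi)$ are Lipschitz in $\delta$, that $\Delta\delta=O(\varepsilon|y|+\varepsilon^2)$, and that $h\,\Delta\psi=O(\varepsilon|y|^2)$.

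Sum (17) over $k<n$ and apply Azuma's inequality. This gives
$$\frac1n\sum_{k<n}\min\big(\Phi_k/\varepsilon,\ \varepsilon^{-1/2}\big)=O\Big(1+\frac1{n\varepsilon^2}+\sqrt{\frac\ell{n\varepsilon^2}}\Big)=O(1).$$
Since $\varepsilon$ is small, Markov's inequality shows that
$$|z_k|=O(1)\quad\text{for at least }3n/4\text{ of the indices }k<n.\tag{18}$$
In particular, each optimal action has time-averaged probability above $1/2$. So step 1 of Algorithm 1 finds the optimal policy.

**Step 2. The fluctuations excite every polynomial of degree at most five.** Write $\|f\|_n^2=n^{-1}\sum_{k<n}f(z_k)^2$, and let $|q|$ be the largest absolute coefficient of a polynomial $q$. We show that
$$\|\kappa q\|_n\gtrsim|q|\qquad\text{whenever }\deg q\le5.\tag{19}$$

Let $|q|=O(1)$ and $f=\kappa q$. Then $f$, its first two derivatives, and $|z||\nabla f(z)|$ are all $O(1)$. Regard $\nabla f$ as a vector indexed by all pairs $(x,u)$, with zeros outside $\mathcal I$. We have
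$$\Delta f=\sqrt\varepsilon\,\langle\nabla f,g_k\rangle+O(\varepsilon).$$
By (4), $\mathbb E_kg_k(i)=O(\sqrt\varepsilon|z_k|)$ for $i\in\mathcal I$, so $\mathbb E_k\Delta f=O(\varepsilon)$. The component of $\nabla f$ normal to the spheres has squared length at most $|y|^2|\nabla f|^2=O(\varepsilon)$. Using $\Delta(f^2)=2f\Delta f+(\Delta f)^2$ and (A4), we get
$$\varepsilon^{-1}\mathbb E_k\Delta(f^2)\ge|\nabla f|^2/L-O(|f|+\sqrt\varepsilon).$$

Average this over $k<n$. The telescoping sum contributes $O(1/(n\varepsilon))$, and the martingale part contributes $O(\sqrt{\ell/(n\varepsilon)})$. The latter bound is uniform in $q$, because $f^2$ is a linear combination of the functions $\kappa^2z^\nu$ with $|\nu|\le10$, whose increments are $O(\sqrt\varepsilon)$. Both contributions are $O(\sqrt\varepsilon)$. Hence
$$\|\nabla f\|_n^2=O(\|f\|_n+\sqrt\varepsilon).$$
Since $|\nabla\kappa|\le4\kappa$, it follows that $\|\kappa\nabla q\|_n^2=O(\|\kappa q\|_n+\sqrt\varepsilon)$.

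Now take $|q|=1$, and apply this inequality successively to $q$ and its derivatives. For every multi-index $\nu$,
$$\|\kappa\,\partial^\nu q\|_n=O\big((\|\kappa q\|_n+\sqrt\varepsilon)^{1/32}\big).$$
At any point with $|z|=O(1)$, Taylor's formula gives $\sum_\nu(\partial^\nu q(z))^2\gtrsim1$. By (18), therefore, $\sum_\nu\|\kappa\,\partial^\nu q\|_n^2\gtrsim1$. Thus $\|\kappa q\|_n+\sqrt\varepsilon\gtrsim1$, and (19) follows for small $\varepsilon$.

**Step 3. Bound the error of one pass.** Let $\omega$ be the true parameter. Suppose that a pass starts with
$$\hat\Gamma_i(\delta)-\Gamma_i^\omega(\delta)=O(\sigma|\delta|^3)\quad\text{for all policies.}$$
This holds with $\sigma=1$ on the first pass. By the derivative bounds in Sec. IV-A, it holds on later passes with $\sigma=|\hat\omega-\omega|$, provided this number is small.

Let $q(z)=2y_i(\hat T_i-T_i)(\delta)$, viewed as a polynomial in $z$ of degree at most five. Put $\xi_k=g_k(i)-\mathbb E_kg_k(i)$. The normal equations for (11) give
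$$\|\kappa q\|_n^2=\frac1n\sum_{k<n}\kappa(z_k)^2q(z_k)\Big[\xi_k+2y_k(i)\,(\Gamma_i^\omega-\hat\Gamma_i)(\delta_k)\Big].$$
Azuma's inequality, applied to each monomial, bounds the noise term by $O(|q|\sqrt{\ell/n})$. This bound holds for all $q$ at once, and so for all passes. The other term is $O(|q|\sigma\varepsilon^{7/2})$, because $\kappa(z)|z|^7\le1$. By (19),
$$|q|=O\big(\sqrt{\ell/n}+\sigma\varepsilon^{7/2}\big).$$
A coefficient of degree $j$ in $\hat T_i-T_i$ appears in $q$ multiplied by $2\varepsilon^{j+1/2}$. Its size is therefore
$$O\big(\eta_j+\varepsilon^{3-j}\sigma\big),\qquad\text{where }\eta_j=\sqrt{\ell/(n\varepsilon^{2j+1})},\quad j=0,1,2.\tag{20}$$

**Step 4. Iterate.** In Statement 1, both $\eta_2$ and $\varepsilon$ are small. By (20) and Statement 3 of Theorem 1, a pass produces $\hat b,\hat m,\hat d,\hat a$ with error $O(\eta_2+\varepsilon\sigma)$. So the error is small after the first pass, and afterwards
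$$\sigma_{\rm new}\le O(\eta_2)+\sigma/2.$$
It stays small, and it is $O(\eta_2)$ on the last two passes. The derivative bounds for (6) turn this into uniform bounds on $\hat J$ and $\hat d_\phi$. Each pass needs $O(1)$ operations per data point. This proves Statement 1.

For Statement 2, use $\hat T$ from the last pass if $n$ meets the requirement of Statement 1, and from the first pass otherwise. In the former case $\varepsilon^2\sigma=O(\varepsilon^2\eta_2)=O(\eta_1)$. In the latter case $\varepsilon^2\le\eta_1$. So (20) gives the first two derivatives of $J$, and hence $b$ and the vectors $v$, with error $O(\eta_1)$.

By (5), $vd=0$ for all these vectors. Solve $\hat v\hat d=0$, $\mathbf 1'\hat d=1$ by least squares. Assumption (A5) gives $\hat d-d=O(\eta_1)$, so $\hat a_i=\hat b_i/\hat d(x_i)$ has the required accuracy. ∎

### C. Matching Lower Bound

**Theorem 3.** *Let $X,U\ge3$. Let $\mathcal N$ be a nonempty open set of MDPs that have positive transition probabilities, satisfy (A1)–(A3), and share one optimal policy. There are a constant $c>0$ and a gradient noise satisfying (A4), for a larger $L$, with the following property.*

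*Suppose $\varepsilon\le c$, and either $\theta_0$ is optimal or $n\ge\varepsilon^{-7}$. For each target below, every estimator has, on some MDP in $\mathcal N$ and with probability at least $1/3$, uniform error at least*
$$c\min\{1,(n\varepsilon^5)^{-1/2}\}\quad\text{for the occupancy map, and likewise for }J-J_*;$$
$$c\min\{1,(n\varepsilon^3)^{-1/2}\}\quad\text{for }A_*.$$

**Proof.** Fix an MDP in $\mathcal N$. Constants in this proof may depend on $\mathcal N$.

**Step 1. Construct two perturbations.** Since $X\ge3$, there is an antisymmetric $B\ne0$ with $Bd=0$. Put
$$K^\tau_{is}=K_{is}+\tau a_iB_{x_is}d(s),\qquad P^\tau_{x\cdot}(u)=P_{x\cdot}(u_0(x))+K^\tau_{i\cdot}Z^{-1}\quad\text{for }i=(x,u)\in\mathcal I.$$
Keep the optimal rows, and adjust the suboptimal rewards so that $a$ is unchanged. Since $K^\tau\mathbf 1=0$, this MDP lies in $\mathcal N$ when $\tau$ is near zero.

The perturbation adds $\tau B_{x_is}$ to $m_i(s)$. By (7), it preserves the first two derivatives of $J$ at the optimum. Hence
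$$\nabla R^\tau-\nabla R=O(\tau|y|^5).$$
It changes the derivative $d(x_i)K_{is}$ of $d_\phi(s)$ at first order in $\tau$. By (9) and (14), it also changes a third derivative of $J$ at first order in $\tau$. So the occupancy map and $J-J_*$ each move by at least a constant times $\tau$ at some policy.

For the second perturbation, take $f\ne0$ with $\mathbf 1'f=0$, and put $P^\tau(u)=P(u)+\tau\mathbf 1f'$. The stationary distribution of the optimal policy becomes $d^\tau=d+\tau Z'f$. Adjust the suboptimal rewards so that $a_i^\tau=b_i/d^\tau(x_i)$. Then $b$ is unchanged, so $\nabla R^\tau-\nabla R=O(\tau|y|^3)$. Meanwhile $A_*$ moves by at least a constant times $\tau$.

**Step 2. Bound the moments.** By (17) and Taylor's formula,
$$\mathbb E_k\Delta(\Phi^6)\le-c\,\varepsilon\Phi^5\min(\Phi,\sqrt\varepsilon)+O\big(\varepsilon^2(\Phi+\varepsilon^2)^5\big)\le-\varepsilon^2\Phi^5+O(\varepsilon^7).$$
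For the last inequality, treat separately the cases where $\Phi$ is above and below a large multiple of $\varepsilon$. Summing gives
$$\sum_{k<n}\mathbb E\Phi_k^5\le\Phi_0^6/\varepsilon^2+O(n\varepsilon^5)=O(n\varepsilon^5).$$
Thus $\sum_{k<n}\mathbb E|y_k|^{10}=O(n\varepsilon^5)$. By Jensen's inequality, $\sum_{k<n}\mathbb E|y_k|^6=O(n\varepsilon^3)$.

**Step 3. Compare the laws.** Let $N=X(U-1)$. Let $g_k$ have density
$$1+N\Lambda^{-2}\langle g,\nabla R(\theta_k)\rangle$$
with respect to the uniform law on the sphere of radius $\Lambda$ in the tangent space. For large $\Lambda$ this density is at least $1/2$, and (A4) holds. The Kullback–Leibler divergence of one step is at most the $\chi^2$ divergence, which is $O(|\nabla R^\tau-\nabla R|^2)$.

By the chain rule and Step 2, the divergence between whole runs is $O(\tau^2n\varepsilon^5)$ for the first perturbation and $O(\tau^2n\varepsilon^3)$ for the second. Take $\tau$ to be a small constant times the minimum in the statement. By Pinsker's inequality, the two laws are within $1/3$ in total variation. Any test between them then errs with probability at least $1/3$ under one of them [24, Ch. 2]. The separations in Step 1 finish the proof. ∎

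### D. Comments

- An observer who uses a value $\mu$ in place of $\varepsilon$ sees a run with step size $\mu$ and reward $(\varepsilon/\mu)\rho$. If this ratio and its inverse are polynomially bounded, Theorem 2 applies to that run. The reward is then recovered up to the same scale factor as in [1], and the occupancy map is unaffected.
- A uniform error $\eta$ in $J$ changes the normalized Gibbs density proportional to $\exp(\beta R)$ by a factor of at most $e^{2\beta\eta}$. So Theorem 2 also estimates the target density of [1], including at policies far from any that the agent visits.

## VI. IRL with Multiple Randomly Initialized Agents

We now turn to the setting of [1] in which many agents start at random policies and run only briefly. We keep just the first gradient of each agent, expressed in policy coordinates with $u_0\equiv1$. No particular update rule and no lower bound on the noise are needed.

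**(B1)** The pairs $(\phi_k,g_k)$, $k=1,\dots,n$, are i.i.d., with $|g_k|\le L$ and $\mathbb E[g_k\mid\phi_k]=\nabla J(\phi_k)$.

**(B2)** The density $\pi$ of $\phi_k$ satisfies $\pi(\phi)\le L\,\pi(\tilde\phi)$ whenever $\phi$ and $\tilde\phi$ differ at one state only.

**(B3)** The regular policies have $\pi$-probability at least $1/2$.

*Remarks.* The uniform density satisfies (B2). For random rewards as in Lemma 1, Fubini's theorem and Markov's inequality give (B3) with probability at least $1-2L_0^C/L$.

Take a minimal $1/n$-net of the MDPs that satisfy (A1), with distance measured between the entries of $(P,\rho)$. Let the estimate be a member of the net that minimizes $\sum_k|g_k-\nabla\hat J(\phi_k)|^2$.

**Theorem 4.** *Let $U\ge3$ and $n\ge2$. Assume (A1), (A2) and (B1)–(B3). With probability at least $1-p$,*
$$\sup_\phi\big(|\hat d_\phi-d_\phi|+|\hat A_\phi-A_\phi|\big)+\operatorname{osc}(\hat J-J)\le L^C\sqrt{\frac{\log(n/p)}{n}}.$$

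**Proof.** The logarithm of the size of the net is $O(\log n)$. Since $Z_\phi=O(1)$, the perturbation identity in (3) and the resolvent identity show that $\nabla J$ is $O(1)$-Lipschitz in $(P,\rho)$ on this class. So some member of the net has gradient within $O(1/n)$ of $\nabla J$.

For a member with return $\tilde J$, the excess squared loss is $O(1)$ and has mean $\mathbb E_\pi|\nabla\tilde J-\nabla J|^2$. Its variance is at most $O(1)$ times its mean. Put $f=\hat J-J$. Bernstein's inequality and a union bound give, with probability at least $1-p$,
$$\epsilon^2:=\mathbb E_\pi|\nabla f|^2=O\big(\log(n/p)/n\big).$$

It remains to pass from this average bound to a uniform one. Let $\mathcal E$ be the supremum, over all policies, of the absolute partial derivatives of $f$ of orders one to four. Both MDPs satisfy (A1), so $\mathcal E=O(1)$. Put $\mu_j=\max_{|\nu|=j}\mathbb E_\pi|\partial^\nu f|$.

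By (B2), increasing one coordinate $\delta_i$ by $h\in(0,1]$ leaves the policy set with probability $O(h)$. When it stays inside, the density changes by a factor of at most $L$. A finite difference therefore gives
$$\mu_{j+1}=O(\mu_j/h+h\mathcal E),\qquad j=1,2.$$
Optimizing over $h$ yields $\mu_{j+1}=O(\sqrt{\mu_j\mathcal E})$. Since $\mu_1\le\min(\epsilon,\mathcal E)$, each of $\mu_1,\mu_2,\mu_3$ is $O(\epsilon^{1/4}\mathcal E^{3/4})$. By (B3) and Markov's inequality, there is a regular policy at which all derivatives of $f$ of orders one to three are bounded by some
$$\eta=O(\epsilon^{1/4}\mathcal E^{3/4}).$$

Take this policy as the base, and suppose $\eta$ is small. The parameters of the estimated MDP solve exactly the inversion equations formed from $\hat J$. By Statement 3 of Theorem 1, they are within $O(\eta)$ of the true parameters. Then (6) gives
$$\mathcal E+\sup_\phi|\hat d_\phi-d_\phi|=O(\eta).$$
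If $\eta$ is not small, this bound holds trivially. Hence $\mathcal E=O(\epsilon^{1/4}\mathcal E^{3/4})$, so $\mathcal E=O(\epsilon)$ and $\eta=O(\epsilon)$. The bound on $A_\phi$ follows because $d_\phi(x)A_\phi(x,u)$ is a directional derivative of $J$. ∎

## VII. Conclusions and Extensions

For ergodic MDPs with at least three actions and almost every reward, controllability is exactly the condition under which the return determines the reward up to shaping and the occupancy map. Three derivatives at one policy suffice, and the inversion consists of two polynomially conditioned linear systems. The fluctuations of a single constant step size learner supply those derivatives at the optimal rate. For this class of problems, adaptive IRL therefore has no curse of dimensionality and needs no restarts.

**Extensions.** The rates in $n$ and $\varepsilon$ are sharp, but our exponents of $L$ are large, and we have not tested the algorithm numerically. The estimator of Theorem 4 is an exhaustive search; whether polynomial time is possible from widely spread, isolated gradients remains open. Our analysis covers tabular, unconstrained MDPs with a fixed reward. The constrained and time-varying problems of [1] are natural next cases.
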